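\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newtheorem{assumption}{\bf Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Curvature-Adaptive Parameter Updating in\\ Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning with over-the-air computation (OAC-FL), only $k$ of the $d$ gradient entries can be uploaded per round. The convergence bound of Zhu et al.\ for the selection policy FAIR-$k$ multiplies the resulting staleness $d/k$ by the global smoothness constant $L_g$. So do the best worst-case bounds for compressed training, which spend $(d/k)L_g\Delta/\epsilon^2$ rounds on the bandwidth limit to reach gradient norm $\epsilon$ from an initial gap $\Delta$. We give a policy that reduces this cost to $(d/k)\min_r\{r+\ell_r\Delta/\epsilon^2\}$, where $\ell_r\le L_g$ is the mean of the $r$ largest entry-wise curvatures. A logarithmic factor is lost only when the minimum exceeds $\sqrt{dk}$. The policy observes noisy gradient magnitudes, is never told which entries have large curvature, and needs no new assumption on the loss. If the curvatures have a bounded sum, the cost in high dimension falls from order $\epsilon^{-2}$ to order $\epsilon^{-1}$. For every curvature profile whose minimum is at most $d$, we prove a matching lower bound against servers that move an entry only after receiving a nonzero value for it. We also show that some change of policy is necessary, because FAIR-$k$ itself can fail to converge however small its learning rate is.
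\end{abstract}
\begin{IEEEkeywords}
Federated learning, over-the-air computation, adaptive parameter selection, staleness, lower bound.
\end{IEEEkeywords}

\section{Introduction}
Over-the-air computation lets an edge server read the sum of many clients' gradients directly from a shared wireless channel \cite{sery}. Each gradient entry occupies one waveform, and a model has far more entries than a round has waveforms. The server must therefore decide, before it sees the current gradient, which entries to request.

Zhu et al.\ \cite{zhu} proposed FAIR-$k$ for this purpose. It requests the entries with the largest stored magnitudes together with those that have waited longest. Their experiments favor this combination over several baselines. Their main theorem, however, depends on the policy only through the mean staleness, which is at least of order $d/k$ for every policy. It therefore shows no gain from the use of magnitudes.

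This paper proves such a gain. An entry that is requested rarely must take long steps, and long steps are costly where the curvature is large. A policy that reacts to magnitudes can keep the long steps from concentrating on any small set of entries. Staleness is then multiplied by an \emph{average} curvature, wherever the sharp entries happen to be.

\subsection{Main Contributions}
Let $\Delta$ bound the initial optimality gap, let $Q=L_g\Delta/\epsilon^2$, and let $V_s$ and $V_c$ be the variances per round due to data sampling and to the channel.
\begin{itemize}
\item We introduce a prioritized policy, P-FAIR-$k$, that reaches gradient norm $\epsilon$ in
\[
\cO\left(\frac{V_s}{\epsilon^2}Q+\Big(1+\frac{V_c}{\epsilon^2}\Big)\Big(Q+\frac dk R\Big)\right)
\]
rounds (Theorem~\ref{thm:main}). Here $R$ is essentially $\min_r\{r+\ell_r\Delta/\epsilon^2\}$. It is always $\cO(Q)$, and it is polynomially smaller when the curvatures decay. Staleness no longer multiplies the gradient bound $G^2$ of \cite{zhu} or the sampling variance.

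\item We show that the term $(d/k)R$ cannot be improved by any \emph{entry-respecting} server, a class that contains FAIR-$k$ and its usual baselines (Theorem~\ref{thm:lower}). The match is within a constant factor when $R\le\sqrt{dk}$, and within $\cO(\log(4d/k))$ when $R\le d$.

\item We give an instance that satisfies Assumptions 1--5 of \cite{zhu} and on which FAIR-$k$ has a constant error floor (Proposition~\ref{prop:floor}). The theorem of \cite{zhu} thus depends on its modeling of staleness as independent of the gradient noise. Our analysis uses no such model.
\end{itemize}

\subsection{Prior Works}
\subsubsection{Over-the-Air Federated Learning}
For age-aware selection, the nonconvex bound of \cite{du} has a floor that does not vanish with the learning rate, and the later analysis of \cite{elshazly} assumes strong convexity. Recent work without instantaneous channel knowledge obtains an $\cO(T^{-1/2})$ rate when all $d$ entries are sent in each round \cite{wen}.

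\subsubsection{Gradient Sparsification and Coordinate Sampling}
On an ideal channel, the standard analysis of uniform random selection gives $\cO((1+V_s/\epsilon^2)(d/k)Q)$ rounds. Memory at the clients removes $d/k$ from the variance term \cite{stich,huang}. The resulting count $V_sQ/\epsilon^2+(d/k)Q$ is optimal in the worst case up to logarithms \cite{huang}. Our bound recovers this count and improves it whenever $R\ll Q$.

When the entry-wise curvatures $L_i$ are \emph{known}, importance sampling replaces $dL_g$ by $\sum_iL_i$ \cite{nesterov,safaryan}. We attain that dependence as $\epsilon\to0$ without knowing the individual $L_i$, and we determine the price of not knowing them at finite accuracy. Dense random projections also give a dependence on the trace \cite{core}. They require a different transmitter, and we claim no improvement over them. Sampling probabilities are learned online in \cite{glasmachers,namkoong,salehi}. To our knowledge, those works give no guarantee in terms of an unknown curvature profile.

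Several of our tools are borrowed. The priority update is a multiplicative weights rule \cite{arora}, and controlling each entry's sum of squared steps is in the spirit of AdaGrad \cite{adagrad}. The clipping level follows the bias calculation of \cite{koloskova}, and the final selection among candidates follows \cite{ghadimi}. The lower bound uses the chain of \cite{carmon} and the oracle of \cite{arjevani}, placed on random coordinates as in \cite{tyurin}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $[d]=\{1,\dots,d\}$, and $\bs 1_i$ for the $i$-th unit vector. The map $\mathrm{clip}_\theta$ projects a real number onto $[-\theta,\theta]$. Unless stated otherwise, constants hidden by $\cO(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{System Model}
We use the model of \cite{zhu}. A server and $N$ clients minimize
\[
f(\w)=\frac1N\sum_{n=1}^Nf_n(\w),\qquad \w\in\mathbb R^d,
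\]
from a point $\w_0$ with $f(\w_0)-\inf f\le\Delta$. In one round, client $n$ can start from the broadcast model $\w$, take $H$ local steps on mini-batches $\zeta_n^{(s)}$, and accumulate the gradients:
\begin{equation}\label{eq:local}
\w_n^{(s+1)}=\w_n^{(s)}-\eta_l\nabla f_n(\w_n^{(s)};\zeta_n^{(s)}),\qquad
\nabla\widetilde f_n(\w)=\sum_{s=0}^{H-1}\nabla f_n(\w_n^{(s)};\zeta_n^{(s)}).
\end{equation}

Each round provides $k\le d$ analog symbols. If the clients put the values $x_1,\dots,x_N$ on a symbol, the server receives
\begin{equation}\label{eq:channel}
\frac1N\Big(\sum_{n=1}^Nh_nx_n+\xi\Big).
\end{equation}
The fading coefficients $h_n$ are unknown and i.i.d.\ over clients and rounds, with mean $\mu_c>0$ and variance $\sigma_c^2$. The noise $\xi$ is i.i.d.\ over symbols, with mean zero and variance $\sigma_z^2$. Fading, noise and mini-batches are mutually independent, and the downlink is error-free.

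We take
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\sigma_c^2}{N\mu_c^2}\le\frac1{32},
\end{equation}
which holds for Rayleigh fading once $N\ge9$. Any other system reduces to this case by repeating each upload in $\lceil32\kappa\rceil$ rounds and averaging, at the cost of that factor in the number of rounds.

\section{Over-the-Air Model Training}

\subsection{General Procedure}
Fix a frame length $m\in\{1,\dots,\lfloor d/k\rfloor\}$. In iteration $t$, the server broadcasts $\w_t$ and a set $S_t$ of at most $mk$ entries. Each client averages $m$ independent copies of $\nabla\widetilde f_n(\w_t)$ and uploads the requested entries of the average. An iteration takes at most $2m-1$ rounds. For $m=1$, the clients behave exactly as in \cite{zhu}.

For $i\in S_t$, let $y_{t,i}$ be the received value \eqref{eq:channel} divided by $\mu_cH$, and let $p_{t,i}$ be the probability with which $i$ was requested. The server updates
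\begin{equation}\label{eq:update}
g_{t,i}=\begin{cases}\mathrm{clip}_\theta(y_{t,i})/p_{t,i},&i\in S_t,\\0,&i\notin S_t,\end{cases}
\qquad \w_{t+1}=\w_t-\eta\bs g_t.
\end{equation}

\subsection{Prioritized Parameter Updating Policy}
We call the probabilities $p_{t,i}$ \emph{priorities}. The policy has one further integer parameter $r\in[d]$. Set
\[
\tau=\frac{4d}{mk}\ge4,\qquad b=\frac{2d}{r}\ge2.
\]

\medskip
\noindent\textbf{Algorithm 1 (P-FAIR-$k$).} Start with $p_i=1/\tau$ for all $i$. For $t=0,\dots,I-1$:
\begin{enumerate}
\item \emph{Group.} Starting from singletons, merge two groups of entries whenever their total priority is at most $1$. Assign one symbol to each final group.
\item \emph{Select.} Independently in each group, request at most one entry, choosing $i$ with probability $p_{t,i}:=p_i$.
\item \emph{Train.} Collect the uploads and apply \eqref{eq:update}.
\item \emph{Boost.} For all $i$, set $p_i\leftarrow\min\{1,\,p_i\,b^{(g_{t,i}/(\tau\theta))^2}\}$.
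\item \emph{Decay.} While $\sum_ip_i>mk/2$, set $p_i\leftarrow\max\{1/\tau,\,p_i/b\}$ for all $i$.
\end{enumerate}
\medskip

The decay loop ends because $d/\tau=mk/4$. Thus every iteration begins with $1/\tau\le p_i\le1$ and $\sum_ip_i\le mk/2$. If Step 1 leaves two or more groups, any two of them have total priority above $1$, so there are fewer than $mk$ groups. The waveform limit therefore holds on every sample path.

\begin{remark}
The two ingredients of FAIR-$k$ are both present. The floor $1/\tau$ provides freshness, since it keeps the expected age of every entry at $\cO(d/k)$ rounds. The boost favors large magnitudes. Unlike in FAIR-$k$, the weight $1/p_{t,i}$ of a received value is fixed before that value is seen, and a priority remembers earlier magnitudes.
\end{remark}

\section{Convergence Analysis}
We first bound the cost of the long steps for arbitrary received values. We then derive the convergence rate and the lower bound. All proofs are in the appendix.

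\subsection{Preliminaries}
FAIR-$k$ stores the last value received for each entry and moves along the whole stored vector in every round. It requests all entries in round $0$. Afterwards it requests the $k_M$ entries of largest stored magnitude and the $k_A=k-k_M$ least recently refreshed of the others. Small values are therefore reused for longer than large ones, which creates a bias.

\begin{proposition}\label{prop:floor}
Let $k_M,k_A\ge1$ and $d\ge2k$. There are an absolute constant $\eta_0>0$ and an instance with $N=H=1$ and an ideal channel, satisfying Assumptions \ref{as:smooth}--\ref{as:div} below, on which FAIR-$k$ has
\[
\E\|\nabla f(\w_t)\|^2\ge\frac1{18}\qquad\text{for all }t\ge0\text{ and all }0<\eta\le\eta_0.
\]
\end{proposition}
\begin{IEEEproof}Appendix A.\end{IEEEproof}

On this instance, the bound of \cite[Theorem 1]{zhu} tends to zero for $\eta=T^{-1/2}$. That bound therefore does not extend from the staleness model of \cite{zhu} to the algorithm itself.

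Next, let $L_i\ge0$ be the smallest constant such that
\begin{equation}\label{eq:Li}
f(\w+s\bs1_i)\le f(\w)+s\,\partial_if(\w)+\frac{L_i}2s^2\qquad\text{for all }\w,s.
\end{equation}
If $\nabla f$ is $L_g$-Lipschitz, then $L_i\le L_g$. A \emph{profile} is a sequence $L_g\ge\ell_1\ge\dots\ge\ell_d>0$ with $r\ell_r$ nondecreasing. We say that $f$ has profile $\bs\ell$ if, for every $r$, the mean of the $r$ largest $L_i$ is at most $\ell_r$. The constant profile $\ell_r=L_g$ is always valid, so this is not an extra assumption. A profile says nothing about which entries are sharp.

Define
\begin{equation}\label{eq:R}
J_r=1+\frac{\log(4d/k)}{\log(2d/r)},\qquad
R=\min_{r\in[d]}\Big\{J_rr+\frac{\ell_r\Delta}{\epsilon^2}\Big\},\qquad
R_0=\min_{r\in[d]}\Big\{r+\frac{\ell_r\Delta}{\epsilon^2}\Big\}.
\end{equation}
Since $J_r\le3$ for $r\le\sqrt{dk}$, we have $R\le3R_0$ whenever $R_0\le\sqrt{dk}$. In all cases, $R_0\le R\le(1+\log_2(4d/k))R_0$.

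\subsection{Dynamics of the Priorities}
The following bound holds on every sample path, although the algorithm never uses the $L_i$.

\begin{lemma}\label{lem:priority}
Let $f$ have profile $\bs\ell$. For $n\le I$, put $W=\sum_{t<n}\sum_ip_{t,i}g_{t,i}^2$. Then
\[
\sum_{t<n}\ \sum_{i:\,p_{t,i}<1}L_ig_{t,i}^2\le\ell_r\big(J_rr\,\tau^2\theta^2+9\tau W\big).
\]
\end{lemma}
\begin{IEEEproof}Appendix B.\end{IEEEproof}

With the priorities frozen at $1/\tau$, the left side could be as large as $\tau W\max_iL_i$. The lemma replaces the maximum by a mean, at an additive cost that does not grow with $n$.

\subsection{Convergence Rate}
We keep the assumptions of \cite{zhu}, of which the second is due to \cite{wang}. Each holds for all arguments and all clients.

\begin{assumption}\label{as:smooth}
$\|\nabla f(\w)-\nabla f(\bs v)\|\le L_g\|\w-\bs v\|$.
\end{assumption}
\begin{assumption}\label{as:pseudo}
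$\|\frac1N\sum_n\nabla f_n(\w_n)-\nabla f(\bar\w)\|^2\le\frac{L_h^2}N\sum_n\|\w_n-\bar\w\|^2$, where $\bar\w=\frac1N\sum_n\w_n$.
\end{assumption}
\begin{assumption}\label{as:var}
$\nabla f_n(\w;\zeta)$ has mean $\nabla f_n(\w)$, and $\E\|\nabla f_n(\w;\zeta)-\nabla f_n(\w)\|^2\le\sigma_s^2$.
\end{assumption}
\begin{assumption}\label{as:G}
$\E\|\nabla f_n(\w;\zeta)\|^2\le G^2$.
\end{assumption}
\begin{assumption}\label{as:div}
$\|\nabla f_n(\w)-\nabla f(\w)\|\le\sigma_g$.
\end{assumption}

Fix $\epsilon>0$ with $Q=L_g\Delta/\epsilon^2\ge1$. Otherwise $\|\nabla f(\w_0)\|^2\le2L_g\Delta<2\epsilon^2$ already. We choose the local learning rate so that
\begin{equation}\label{eq:etal}
\eta_l(H-1)(L_g+L_h)G\le\epsilon.
\end{equation}
If $H=1$ or $\eta_l=0$, Assumptions \ref{as:pseudo} and \ref{as:G} can be dropped from everything below. Put
\[
V_s=\Big(1+\frac{\sigma_c^2}{\mu_c^2}\Big)\frac{\sigma_s^2}{NH},\qquad
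V_c=\frac{\sigma_c^2\sigma_g^2}{\mu_c^2N}+\frac{d\sigma_z^2}{\mu_c^2N^2H^2},\qquad
\omega=1+\frac{V_s/m+V_c}{\epsilon^2},\qquad\theta=20\omega\epsilon.
\]

For $i\notin S_t$, let $y_{t,i}$ be the value that would have been obtained had $i$ been chosen from its group. Given the past, the full vector $\bs y_t$ is independent of $S_t$. Write $\E_t$ for expectation given the past, and let
\[
c_{t,i}=\mathrm{clip}_\theta(y_{t,i}),\qquad
\Phi_t=\sum_{i=1}^d\min\big\{(\partial_if(\w_t))^2,\ \theta|\partial_if(\w_t)|\big\}.
\]

\begin{lemma}\label{lem:clip}
Under Assumptions \ref{as:smooth}--\ref{as:div}, \eqref{eq:kappa} and \eqref{eq:etal},
\[
\E_t\langle\nabla f(\w_t),\bs c_t\rangle\ge\frac{\Phi_t}6-2\epsilon^2,\qquad
\E_t\|\bs c_t\|^2\le3\Phi_t+6\omega\epsilon^2.
\]
\end{lemma}
\begin{IEEEproof}Appendix C.\end{IEEEproof}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:smooth}--\ref{as:div}, \eqref{eq:kappa} and \eqref{eq:etal} hold and that $f$ has profile $\bs\ell$. Run Algorithm~1 with an $r$ attaining $R$ in \eqref{eq:R}, with $I=\lceil\omega(Q+\tau R)\rceil$, and with $\eta=\Delta/(180I\epsilon^2)$. Then
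\[
\frac1I\sum_{t<I}\E\|\nabla f(\w_t)\|=\cO(\epsilon).
\]
For $m=1$, the number of rounds is
\begin{equation}\label{eq:T1}
T=\cO\left(\Big(1+\frac{V_s+V_c}{\epsilon^2}\Big)\Big(Q+\frac dkR\Big)\right).
\end{equation}
For $m=\min\{\lfloor d/k\rfloor,\lceil dR/(kQ)\rceil\}$, it is
\begin{equation}\label{eq:T2}
T=\cO\left(\frac{V_s}{\epsilon^2}Q+\Big(1+\frac{V_c}{\epsilon^2}\Big)\Big(Q+\frac dkR\Big)\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}Appendix D.\end{IEEEproof}

The criterion in \cite{zhu} is the squared gradient norm. A short validation stage gives that guarantee too.

\begin{corollary}\label{cor:square}
Under the same conditions, the server can output $\widehat\w$ with $\E\|\nabla f(\widehat\w)\|^2=\cO(\epsilon^2)$ within the bounds \eqref{eq:T1} and \eqref{eq:T2}, with $R$ replaced by $R+\log(2Q)$.
\end{corollary}
\begin{IEEEproof}Appendix E.\end{IEEEproof}

To compare with \cite{zhu}, take $\mu_c=1$ and $k\le d/2$, and let $\bar\tau$ be the mean staleness. The bound of \cite[Theorem 1]{zhu} is at least of the order of
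\[
\frac{\Delta}{\eta HT}+\eta HL_g\bar\tau\Big((1+\sigma_c^2)G^2+\frac{d\sigma_z^2}{N^2H^2}\Big).
\]
In steady state at most $k$ entries share an age, so $\bar\tau=\Omega(d/k)$. For any learning rates, that bound reaches $\epsilon^2$ only when
\begin{equation}\label{eq:old}
T=\Omega\left(\frac{(1+\sigma_c^2)G^2+d\sigma_z^2/(NH)^2}{\epsilon^2}\cdot\frac dk\,Q\right).
\end{equation}
One may take $\sigma_s\le G$, $\sigma_g\le2G$ and $\epsilon\le G$. Also, $r=1$ gives $R\le3+Q\le4Q$. Our bounds are therefore never larger in order than \eqref{eq:old}. The price is that \eqref{eq:etal} can require a smaller $\eta_l$ than \cite{zhu} permits, although the bound there is itself smallest as $\eta_l\to0$.

The gain from $R$ is seen in three cases. The first two assume that the chosen $r$ is at most $\sqrt{dk}$.
\begin{itemize}
\item If the $i$-th largest curvature is at most $L_gi^{-\alpha}$ with $0<\alpha<1$, then $r=\lceil Q^{1/(1+\alpha)}\rceil$ gives $R=\cO(Q^{1/(1+\alpha)})$, with a constant depending on $\alpha$.
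\item If $\sum_iL_i\le\mathcal L$, then $r=\lceil\sqrt{\mathcal L\Delta}/\epsilon\rceil$ gives $R=\cO(1+\sqrt{\mathcal L\Delta}/\epsilon)$.
\item If $\sum_iL_i\le\mathcal L$, then $r=d$ gives $(d/k)R\le\mathcal L\Delta/(k\epsilon^2)+J_dd^2/k$. As $\epsilon\to0$, the factor $dL_g/k$ is replaced by $L_g+\mathcal L/k$.
\end{itemize}

\subsection{Optimality of the Staleness Term}
Consider an ideal channel ($h_n=1$, $\xi=0$), with $\eta_l=0$ and $\w_0=\bs0$. In each round, a possibly randomized server uses everything it has received to choose a model and at most $k$ entries. The clients upload those entries of \eqref{eq:local}.

Call the server \emph{entry-respecting} if each entry of its models, including its output, stays zero until a nonzero value has been received for that entry. This is the zero-respecting condition of \cite{carmon}. It covers Algorithm~1, round robin, random and importance sampling, and FAIR-$k$ (with its initial full upload spread over $\lceil d/k\rceil$ rounds). Momentum and entry-wise learning rates are allowed.

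\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge2$, and let $\bs\ell$ be any profile with $\ell_1\Delta\ge7296\epsilon^2$. For every entry-respecting server that uses
\[
T\le c\,\Big(1+\frac{V_s}{\epsilon^2}\Big)\frac dk\min\{R_0,d\}
\]
rounds, there is an instance with profile $\bs\ell$, gap at most $\Delta$ and identical clients, satisfying Assumptions \ref{as:smooth}, \ref{as:var} and \ref{as:div}, on which the output has $\E\|\nabla f(\widehat\w)\|>\epsilon$.

For $\sigma_s=0$, this remains true if the clients may upload linear combinations of the current and past values of each requested gradient entry.
\end{theorem}
\begin{IEEEproof}Appendix F.\end{IEEEproof}

Thus, on an ideal channel and for $R_0\le d$, the terms containing $d/k$ in \eqref{eq:T1} and \eqref{eq:T2} are both optimal in their respective classes, up to the ratio $R/R_0$.

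\section{Conclusion}
Selection by magnitude can replace the largest curvature in the staleness term by an average over the sharpest entries, without knowledge of where those entries are. The resulting rate improves the bound of \cite{zhu} and holds for the actual selection process. Its staleness term is nearly optimal among entry-respecting servers in high dimension.

The lower bound does not address the terms without $d/k$, the factor due to channel noise, the regime $R_0\gg d$, or servers that perturb unobserved entries. These cases remain open, and we have not evaluated the policy experimentally.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:floor}}
Let $f(\w)=\psi(w_1)/3$, where $\psi(x)=x^2/2$ for $|x|\le1$ and $\psi(x)=|x|-1/2$ otherwise. Start at $w_1=3$. Add the following zero-mean noise to the gradient, independently in each round:
\begin{itemize}
\item entry $1$ receives $8/3$ with probability $1/3$, and $-4/3$ otherwise;
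\item entries $2,\dots,k_M+1$ receive $\pm2$ with equal probabilities;
\item the other entries receive no noise, and so are always zero.
\end{itemize}
Assumptions \ref{as:smooth}--\ref{as:div} hold with finite constants.

While $w_1\ge1$, each value received for entry $1$ is $3$ with probability $1/3$ and $-1$ otherwise. These values are i.i.d., because selection precedes the noise.

A value $3$ is the largest stored magnitude, so it is applied once and then replaced. A value $-1$ is not among the $k_M$ largest. If it arrives in a round $t\ge1$, at most $k_A$ of the $d-k_M-1$ zero entries are refreshed in that round. At least $d-k-1\ge k_A$ zero entries are then strictly older than entry $1$, so the value $-1$ is applied at least twice.

Set $Z_j=-3$ if the $j$-th value is $3$, and $Z_j=2$ otherwise. Up to and including the first time that $w_1<1$,
\[
w_1\ge3-\eta+\eta\inf_{n\ge0}\sum_{j\le n}Z_j,
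\]
where $-\eta$ accounts for round $0$. Since $\E Z_j=1/3$, the infimum is finite almost surely. Choose $B>0$ so that it is at least $-B$ with probability at least $1/2$. On that event, for $\eta\le\eta_0:=2/(B+1)$, we have $w_1\ge1$ and $\|\nabla f\|^2=1/9$ at all times.

\subsection{Proof of Lemma \ref{lem:priority}}
Let $x_{t,i}=(g_{t,i}/(\tau\theta))^2$, which lies in $[0,1]$ because $p_{t,i}\ge1/\tau$. Let $D$ be the number of passes through the decay loop in the first $n$ iterations.

\emph{Number of decays.} The excess $X=\sum_i(p_i-1/\tau)$ is nonnegative and starts at zero. Since $b^x-1\le bx$ on $[0,1]$, all boosts together raise $X$ by at most $bW/(\tau\theta)^2$. A decay occurs only when $X>mk/4=d/\tau$, and it at least halves $X$ because $b\ge2$. Hence
\[
D\le\frac{2\tau}{d}\cdot\frac{bW}{(\tau\theta)^2}=\frac{4\tau W}{r(\tau\theta)^2}.
\]

\emph{Steps of one entry.} Fix $i$. The quantity $\log_b(1/p_i)$ is nonnegative, starts at $\log_b\tau\le J_r-1$, and rises by at most $1$ in each decay. A boost that ends below $1$ lowers it by exactly $x_{t,i}$. The $x_{t,i}$ of these boosts therefore sum to at most $J_r-1+D$.

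Two boosts that take $p_i$ from below $1$ to $1$ must have a decay between them. So there are at most $D+1$ such boosts, each with $x_{t,i}\le1$. Altogether,
\begin{equation}\label{eq:entry}
\sum_{t<n:\,p_{t,i}<1}g_{t,i}^2\le(\tau\theta)^2(J_r+2D)\le J_r\tau^2\theta^2+\frac{8\tau W}r.
\end{equation}

\emph{Summation.} Apply \eqref{eq:entry} to the $r$ entries with the largest $L_i$, whose curvatures sum to at most $r\ell_r$. Every other entry has $L_i\le\ell_r$, and $\sum_{t,i}g_{t,i}^2\le\tau W$. Adding the two contributions proves the lemma.

\subsection{Proof of Lemma \ref{lem:clip}}
We condition on the past, drop the index $t$, and write $\bs a=\nabla f(\w)$.

\emph{The received vector.} Let $\bs u_n$ be the mean of the $mH$ stochastic gradients of client $n$. Let $\bs u_n^\circ$ be the mean of the exact gradients of $f_n$ at the same local iterates. By Assumption~\ref{as:var} and the orthogonality of martingale differences, $\bs u_n-\bs u_n^\circ$ has mean zero and second moment at most $\sigma_s^2/(mH)$. These vectors are independent over $n$.

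By Assumption~\ref{as:G}, each local iterate is within root-mean-square distance $\eta_l(H-1)G$ of $\w$. Assumptions \ref{as:smooth}, \ref{as:pseudo} and \ref{as:div}, together with \eqref{eq:etal}, then give
\[
\E\Big\|\frac1N\sum_n\bs u_n^\circ-\bs a\Big\|^2\le\epsilon^2,\qquad
\E\|\bs u_n^\circ-\bs a\|^2\le(\sigma_g+\epsilon)^2.
\]
If $H=1$ or $\eta_l=0$, then $\bs u_n^\circ=\nabla f_n(\w)$, and both bounds follow from Assumption~\ref{as:div} alone.

Let $h_{n,i}$ and $\xi_i$ be the fading and noise on the symbol assigned to the group of $i$. Then $y_i=\bar h_ia_i+e_i$, where
\[
\bar h_i=\frac1{N\mu_c}\sum_nh_{n,i},\qquad
e_i=\frac1{N\mu_c}\sum_nh_{n,i}(u_{n,i}-a_i)+\frac{\xi_i}{N\mu_cH}.
\]
The factor $\bar h_i$ has mean $1$ and variance $\kappa$. Moreover, $\|\E\bs e\|\le\epsilon$, and the moments $v_i=\E e_i^2$ satisfy
\begin{align*}
\sum_iv_i&=\E\Big\|\frac1N\sum_n\bs u_n-\bs a\Big\|^2+\frac\kappa N\sum_n\E\|\bs u_n-\bs a\|^2+\frac{d\sigma_z^2}{(N\mu_cH)^2}\\
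&\le\frac{2\sigma_s^2}{mNH}+2\epsilon^2+3\kappa\Big(\frac{\sigma_s^2}{mH}+\sigma_g^2+\epsilon^2\Big)+\frac{d\sigma_z^2}{(N\mu_cH)^2}.
\end{align*}
Consequently,
\begin{equation}\label{eq:mse}
\sum_iv_i\le3\omega\epsilon^2,\qquad\E(y_i-a_i)^2\le2\kappa a_i^2+2v_i.
\end{equation}

\emph{Entries with $|a_i|\ge\theta/2$.} Here $v_i\le3a_i^2/100$, so $x=y_i/a_i-1$ has $\E x^2\le1/16+6/100\le1/8$. We claim that
\[
\mathrm{sign}(a_i)\,c_i\ge\frac\theta2(1-|x|-2x^2).
\]
For $x\ge-1$, the left side equals $\min\{\theta,|a_i|(1+x)\}\ge\frac\theta2(1-|x|)$. For $x<-1$, the right side is below $-\theta$. Taking expectations gives
\[
\E[a_ic_i]\ge\frac{\theta|a_i|}2\Big(1-\frac1{\sqrt8}-\frac14\Big)\ge\frac{\theta|a_i|}6.
\]

\emph{Entries with $|a_i|<\theta/2$.} Here $|y_i-c_i|\le(|y_i-a_i|-\theta/2)_+\le(y_i-a_i)^2/(2\theta)$. By \eqref{eq:mse},
\[
\E[a_ic_i]\ge\Big(1-\frac\kappa2\Big)a_i^2-|a_i|\Big(|\E e_i|+\frac{v_i}\theta\Big)\ge\frac{a_i^2}6-(\E e_i)^2-\frac{v_i^2}{\theta^2}.
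\]
Since $\sum_iv_i^2/\theta^2\le(3\omega\epsilon^2/\theta)^2\le\epsilon^2$, summing over both kinds of entries proves the first claim.

For the second claim, $|c_i|\le(1+|\bar h_i-1|)\min\{|a_i|,\theta\}+|e_i|$. Hence
\[
\E c_i^2\le2(1+\sqrt\kappa)^2\min\{a_i^2,\theta^2\}+2v_i\le3\min\{a_i^2,\theta|a_i|\}+2v_i,
\]
and we sum over $i$.

\subsection{Proof of Theorem \ref{thm:main}}
The steps are bounded, so all expectations below are finite.

\emph{One iteration.} Condition on the past and on $\bs y_t$, and drop the index $t$. For a group $\Gamma$, let $\bs g_\Gamma$ and $\bs c_\Gamma$ be the restrictions of $\bs g$ and $\bs c$ to $\Gamma$. The vectors $\bs g_\Gamma$ are independent. Each has mean $\bs c_\Gamma$ and at most one nonzero entry. For any fixed $\bs x$, \eqref{eq:Li} and Assumption~\ref{as:smooth} give
\begin{align*}
\E f(\bs x-\eta\bs g_\Gamma)&\le f(\bs x)-\eta\langle\nabla f(\bs x),\bs c_\Gamma\rangle+\frac{\eta^2}2\E\sum_{i\in\Gamma}L_ig_i^2\\
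&\le f(\bs x-\eta\bs c_\Gamma)+\frac{L_g\eta^2}2\|\bs c_\Gamma\|^2+\frac{\eta^2}2\E\sum_{i\in\Gamma}L_ig_i^2.
\end{align*}
An entry with $p_i=1$ forms a group by itself, and there $\bs g_\Gamma=\bs c_\Gamma$. For the other groups, replace $\bs g_\Gamma$ by $\bs c_\Gamma$ one at a time, conditioning on the remaining groups. Then apply Assumption~\ref{as:smooth} to $f(\w-\eta\bs c)$. This yields
\begin{equation}\label{eq:step}
\E f(\w-\eta\bs g)\le f(\w)-\eta\langle\nabla f(\w),\bs c\rangle+L_g\eta^2\|\bs c\|^2+\frac{\eta^2}2\E\sum_{i:\,p_i<1}L_ig_i^2.
\end{equation}

\emph{Summation.} Let $\Lambda=L_g+\tau\ell_r$. Sum \eqref{eq:step} over $t<n$, apply Lemma~\ref{lem:priority}, and use $\E W=\sum_{t<n}\E\|\bs c_t\|^2$. With Lemma~\ref{lem:clip}, we obtain
\[
\E f(\w_n)-\inf f\le\Delta+\sum_{t<n}\E\Big[-\eta\Big(\frac{\Phi_t}6-2\epsilon^2\Big)+5\eta^2\Lambda(3\Phi_t+6\omega\epsilon^2)\Big]+\frac{\eta^2}2\ell_rJ_rr\tau^2\theta^2.
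\]
By the choice of $I$, we have $I\ge\omega\Lambda\Delta/\epsilon^2+\omega\tau J_rr$, and so $\eta\le1/(180\omega\Lambda)$. Each bracket is therefore at most $-\eta\Phi_t/12+\frac{13}6\eta\epsilon^2$. The last term is at most $\frac{10}9\eta\omega\tau J_rr\epsilon^2\le\frac{10}9\eta I\epsilon^2$. Since $\eta I\epsilon^2=\Delta/180$,
\begin{equation}\label{eq:master}
\E f(\w_n)-\inf f+\frac\eta{12}\sum_{t<n}\E\Phi_t\le2\Delta\qquad\text{for all }n\le I.
\end{equation}
In particular, $\frac1I\sum_{t<I}\E\Phi_t=\cO(\epsilon^2)$.

For $\bs a=\nabla f(\w_t)\ne\bs0$, the $i$-th term of $\Phi_t$ is at least $a_i^2\min\{1,\theta/\|\bs a\|\}$. Thus $\Phi_t\ge\min\{\|\bs a\|^2,\theta\|\bs a\|\}$. As $\theta\ge\epsilon$, this implies $\|\bs a\|\le\epsilon+\Phi_t/\epsilon$, which proves the gradient bound.

\emph{Number of rounds.} We have
\begin{equation}\label{eq:rounds}
T\le2mI\le4m\omega(Q+\tau R)=4\Big(m\Big(1+\frac{V_c}{\epsilon^2}\Big)+\frac{V_s}{\epsilon^2}\Big)\Big(Q+\frac{4dR}{mk}\Big).
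\end{equation}
For $m=1$ this is \eqref{eq:T1}. For the second choice of $m$, we have $dR/(mk)\le\max\{Q,2R\}=\cO(Q)$ and $mQ\le Q+dR/k$. These give \eqref{eq:T2}.

\subsection{Proof of Corollary \ref{cor:square}}
Make three independent runs and draw one iterate uniformly from each. Let $X_1,X_2,X_3$ be the gradient norms at these candidates. By Theorem~\ref{thm:main} and Markov's inequality, $\mathbb P(\min_jX_j>s)\le(C\epsilon/s)^3$ for an absolute constant $C$. Hence $\E\min_jX_j^2\le3C^2\epsilon^2$. Also, \eqref{eq:master} and $\|\nabla f\|^2\le2L_g(f-\inf f)$ give $\E X_j^2\le4Q\epsilon^2$.

At each candidate, collect all $d$ entries of $\bs y$ with $\eta_l=0$. This takes $\cO(d/k)$ rounds and gives an unbiased estimate of the gradient. Average $\lceil96\omega\rceil$ independent copies. By \eqref{eq:mse} and Chebyshev's inequality, the norm of the average is within $(X_j+\epsilon)/2$ of $X_j$ with probability at least $3/4$. The median of $\cO(\log(2Q))$ such norms has this accuracy with probability at least $1-1/(3Q)$, conditionally on the candidates.

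Output the candidate with the smallest median. If all three medians are accurate, its gradient norm is at most $3\min_jX_j+2\epsilon$. Therefore
\[
\E\|\nabla f(\widehat\w)\|^2\le\E\big(3\min_jX_j+2\epsilon\big)^2+\frac1Q\sum_j\E X_j^2=\cO(\epsilon^2).
\]
Validation takes $\cO(m\omega\tau\log(2Q))$ rounds, which amounts to adding $\log(2Q)$ to $R$ in \eqref{eq:rounds}. Since $R+\log(2Q)=\cO(Q)$, the calculation after \eqref{eq:rounds} applies, with the same replacement in the choice of $m$.

\subsection{Proof of Theorem \ref{thm:lower}}
For $\bs x\in\mathbb R^K$, let $\mathrm{prog}(\bs x)$ be the largest index of a nonzero entry, or $0$ if there is none. By \cite{carmon} and \cite[Lemma 2]{arjevani}, for every $K$ there is a function $F_K:\mathbb R^K\to\mathbb R$ such that
\begin{enumerate}
\item $F_K(\bs0)-\inf F_K\le12K$;
\item $\nabla F_K$ is $152$-Lipschitz, and its entries have magnitude at most $23$;
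\item $\mathrm{prog}(\nabla F_K(\bs x))\le\mathrm{prog}(\bs x)+1$;
\item $\|\nabla F_K(\bs x)\|>1$ whenever $x_K=0$.
\end{enumerate}

\emph{The instance.} Let $K$ be the largest integer in $[1,d/2]$ with $7296K\le\ell_K\Delta/\epsilon^2$. Either $K=\lfloor d/2\rfloor$, or taking $r=K+1$ in \eqref{eq:R} gives $R_0\le7297(K+1)$. In both cases, $K=\Omega(\min\{R_0,d\})$.

Let $\pi:[K]\to[d]$ be a uniformly random injection, and put $\w_\pi=(w_{\pi(1)},\dots,w_{\pi(K)})$. Give every client the loss
\[
f(\w)=2\epsilon\lambda F_K(\w_\pi/\lambda),\qquad\lambda=304\epsilon/\ell_K.
\]
Its gap is at most $\Delta$, and its gradient is $\ell_K$-Lipschitz. It has $K$ entries with $L_i\le\ell_K$, and $L_i=0$ elsewhere. Since $\ell_r$ is nonincreasing and $r\ell_r$ is nondecreasing, it has profile $\bs\ell$.

To form a stochastic gradient, let $j=\mathrm{prog}(\w_\pi)$. If $j<K$, multiply entry $\pi(j+1)$ of $\nabla f(\w)$ by $B/q$, where $B$ is a fresh Bernoulli$(q)$ coin and $1/q=1+\sigma_s^2/(46\epsilon)^2$. This is unbiased, with variance at most $\sigma_s^2$. Call a round \emph{live} if at least one of its $NH$ coins equals $1$. The probability $q'$ of this event is at most $\min\{1,NHq\}$, so $1/q'=\Omega(1+V_s/\epsilon^2)$.

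\emph{Stages.} Divide the run into consecutive stages, where stage $j\in[K]$ ends with its first live round in which $\pi(j)$ is requested. By induction and property 3, during stage $j$ the model is supported on $\{\pi(1),\dots,\pi(j-1)\}$. Every other entry returns zero, except possibly $\pi(j)$ in the last round of the stage.

Condition on the server's randomness, on all coins, and on $\pi(1),\dots,\pi(j-1)$. These determine when stage $j$ starts and which sets are requested for as long as it lasts. The index $\pi(j)$ is still uniform on at least $d/2$ entries. If $\nu$ of the first $n$ rounds from the start of the stage are live, the stage ends within those rounds with conditional probability at most $2\nu k/d$. The start of the stage does not depend on later coins, so the unconditional probability is at most $2nq'k/d$.

Call a stage \emph{short} if it is completed in at most $d/(16q'k)$ rounds. Each stage is short with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ fewer than $K/2$ stages are short.

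On that event, stage $K$ is not completed within $T\le Kd/(32q'k)$ rounds. The output then has $\widehat w_{\pi(K)}=0$, and property 4 gives $\|\nabla f(\widehat\w)\|>2\epsilon$. Hence $\E\|\nabla f(\widehat\w)\|>\epsilon$, and the same holds for some fixed $\pi$. The bounds on $K$ and $q'$ give the stated range of $T$.

Finally, if $\sigma_s=0$, every round is live. During stage $j$, all current and past gradients vanish outside $\{\pi(1),\dots,\pi(j)\}$, and so do their entry-wise linear combinations. The same argument therefore proves the last claim.

\end{document}
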